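\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Hybrid quantile estimation for asymmetric power GARCH models with unknown power across the boundary of stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid quantile estimator of the first order asymmetric power GARCH model has been analysed for a known power, and its intercept only under strict stationarity. We derive its limit law when the power is estimated and the true parameter is any convergent sequence. The slopes and the power are $\sqrt n$-asymptotically normal in every regime. When the Lyapunov exponent $\gamma_n$ tends to zero, from either side, the intercept is still estimated consistently. Its rate is $\sqrt{n|\gamma_n|}$, $n^{1/4}$ or $\gamma_n^{-1/2}$, and its limit is normal, mixed normal or Student $t_2$, according as $\sqrt n\gamma_n$ tends to $-\infty$, a constant or $+\infty$. These rates are optimal. A single Wald statistic is asymptotically chi-squared, uniformly up to and slightly beyond the boundary of stationarity. We also show that the condition under which the boundary was previously treated is never satisfied.
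\end{abstract}

\section{Introduction}

Volatility models descending from Engle (1982) and Bollerslev (1986) are a standard basis for forecasting quantiles of financial returns. One which allows for both leverage and a free power is the first order asymmetric power GARCH model (Pan et al., 2008),
\begin{equation}\label{model}
\epsilon_t=h_t^{1/\delta}\eta_t,\qquad
h_{t+1}=\omega+\alpha_+(\epsilon_t^+)^\delta+\alpha_-(-\epsilon_t^-)^\delta+\beta h_t,\qquad t\ge1 .
\end{equation}
Here $x^+=\max(x,0)$, $x^-=\min(x,0)$, the innovations $\{\eta_t\}_{t\in\mathbb Z}$ are i.i.d., and $h_1>0$ is an unknown constant. Write $\phi=(\omega,\alpha_+,\alpha_-,\beta,\delta)'$ and $\alpha(x)=\alpha_+\ind(x>0)+\alpha_-\ind(x\le0)$. A strictly stationary solution exists exactly when the Lyapunov exponent
\[
\gamma(\phi)=E\log a(\eta_t;\phi),\qquad a(x;\phi)=\alpha(x)|x|^\delta+\beta,
\]
is negative. For a parameter $\phi_0$ we put $\gamma_0=\gamma(\phi_0)$ and $a_0=a(\cdot\,;\phi_0)$.

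Quasi-maximum likelihood theory without stationarity began with Jensen and Rahbek (2004) and was developed by Francq and Zako\"{\i}an (2012, 2013a); the last paper also allows an unknown power. For conditional quantiles, Zheng et al.\ (2018) proposed a hybrid estimator, in which a volatility fit is followed by a weighted linear quantile regression. Wang et al.\ (2019) extended it to model \eqref{model}. Their Theorem 3.1 gives asymptotic normality of all regression coefficients when $\gamma_0<0$, and of the three slopes when $\gamma_0\ge0$.

That theorem leaves three questions. First, $\delta$ must be known; Remark 3 of Wang et al.\ (2019) poses the case of an estimated power as an open problem. Second, at $\gamma_0=0$ it restricts the range of $\beta$ and assumes, following Francq and Zako\"{\i}an (2012, 2013a), that
\begin{equation}\label{FZ}
E\Big\{1+\sum_{i=1}^{t-1}a_0(\eta_1)\cdots a_0(\eta_i)\Big\}^{-1}=o(t^{-1/2}).
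\end{equation}
Tao et al.\ (2024, Remark 3) report simulations with stable innovations which suggest that \eqref{FZ} fails, and they leave the case $\gamma_0=0$ open. Third, the theorem says nothing about the intercept when $\gamma_0=0$, where Francq and Zako\"{\i}an (2013a) regard inference on it as impossible. Being a fixed-parameter result, it also does not describe the intercept when the exponent is close to zero.

We make two contributions. The first is a limit theory for the hybrid estimator with an estimated power, valid along any convergent sequence $\phi_n$ of true parameters. It needs neither \eqref{FZ} nor a restriction on $\beta$. Removing \eqref{FZ} is essential, because we show that under the other assumptions of Wang et al.\ (2019) it never holds at $\gamma_0=0$.

The second is a description of how the intercept ceases to be estimable. Let $\gamma_n=\gamma(\phi_n)\to0$. We find the rate and the limit law of the estimated intercept in each of the regimes $\sqrt n\gamma_n\to-\infty$, $\sqrt n\gamma_n\to c\in\mathbb R$ and $\sqrt n\gamma_n\to+\infty$, and we prove a matching lower bound. Studentization removes the differences between the regimes, so the user need not know which one applies.

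Several ingredients are borrowed. Approximating the ratio of fitted to true volatility by a stationary process is the method of Jensen and Rahbek (2004) and Francq and Zako\"{\i}an (2013a). The comparison of the logarithm of a perpetuity with the maximum of a random walk is known; see Hitczenko and Weso{\l}owski (2011) for zero drift and Iksanov et al.\ (2022) for small drift. Uniqueness of the invariant measure of a critical affine recursion is due to Babillot et al.\ (1997). Mixed normal limits at rate $n^{1/4}$ are familiar in regression on integrated or null recurrent covariates (Park and Phillips, 2001; Li et al., 2016), and our time change argument follows that literature. The new steps are an occupation time theorem for nearly critical volatility (Lemma \ref{L1}), moment bounds of the exact order of this occupation time (Lemma \ref{L2}), and their use in a non-smooth second stage whose response is itself estimated.

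Section 2 defines the estimator, Section 3 gives its asymptotic properties, Section 4 treats tests, and Section 5 concludes. All proofs are in the Appendix. We write $\to_p$ and $\to_d$ for convergence in probability and in distribution, $\|\cdot\|$ for the Euclidean norm, $\Id$ for an identity matrix, and $\mathcal F_t$ for the $\sigma$-field generated by $\{\eta_s:s\le t\}$. The constants $C>0$ and $\rho\in(0,1)$ are generic. Sums without limits run over $1\le t\le n$.

\section{The hybrid conditional quantile estimation with unknown power}

We split the parameter in two ways, $\phi=(\theta',\delta)'=(\omega,\lambda')'$. The parameter space $\Phi$ is a product of five compact subintervals of $(0,\infty)$. Starting from $\epsilon_0=\sigma_0(\phi)=0$, define
\[
z_t(\phi)=\big(1,(\epsilon_{t-1}^+)^\delta,(-\epsilon_{t-1}^-)^\delta,\sigma_{t-1}^\delta(\phi)\big)',\qquad
\sigma_t^\delta(\phi)=\theta'z_t(\phi),
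\]
and put
\[
x_t(\phi)=\frac{z_t(\phi)}{\sigma_t^\delta(\phi)},\qquad D_t(\phi)=\frac{\partial\log\sigma_t(\phi)}{\partial\phi}.
\]
Fix $\tau\in(0,1)$, let $q$ be the $\tau$th quantile of $\eta_t$, and let $T_\delta(x)=|x|^\delta\operatorname{sgn}(x)$. The conditional $\tau$th quantile of $T_\delta(\epsilon_t)$ is $T_\delta(q)h_t$. The parameters of interest are therefore
\[
\theta_\tau=T_\delta(q)\theta,\qquad \phi_\tau=(\theta_\tau',\delta)'=(\omega_\tau,\lambda_\tau')'.
\]
The procedure below is that of Wang et al.\ (2019), except that the power is estimated and the quantile regression is unconstrained.

\medskip
\noindent\emph{Step 1} (Volatility and power). For a chosen $r>0$, compute the generalized quasi-maximum likelihood estimator (GQMLE) of Francq and Zako\"{\i}an (2013b),
\[
\tilde\phi_n=(\tilde\theta_n',\tilde\delta_n)'=(\tilde\omega_n,\tilde\lambda_n')'\in\argmin_{\phi\in\Phi}\sum\Big\{r\log\sigma_t(\phi)+\frac{|\epsilon_t|^r}{\sigma_t^r(\phi)}\Big\}.
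\]

\noindent\emph{Step 2} (Quantile regression). With $\rho_\tau(x)=x\{\tau-\ind(x<0)\}$, compute
\begin{equation}\label{step2}
\hat\theta_{\tau n}\in\argmin_{\theta_\tau\in\mathbb R^4}\sum
\frac{\rho_\tau\big(T_{\tilde\delta_n}(\epsilon_t)-\theta_\tau'z_t(\tilde\phi_n)\big)}{\sigma_t^{\tilde\delta_n}(\tilde\phi_n)},
\end{equation}
and set $\hat\phi_{\tau n}=(\hat\theta_{\tau n}',\tilde\delta_n)'=(\hat\omega_{\tau n},\hat\lambda_{\tau n}')'$.

\medskip
\noindent\emph{Step 3} (Original scale). Estimate the conditional quantile of $\epsilon_t$ by $T_{\tilde\delta_n}^{-1}(\hat\theta_{\tau n}'z_t(\tilde\phi_n))$.

\medskip
Any measurable minimizers may be used. In the explosive case $\log|\epsilon_n|$ is of order $n$, so a $\sqrt n$-consistent $\tilde\delta_n$ does not bring $T_{\tilde\delta_n}(\epsilon_n)/T_\delta(\epsilon_n)$ close to one. The weights remove this difficulty. In terms of the residuals $\tilde\eta_t=\epsilon_t/\sigma_t(\tilde\phi_n)$, the objective in \eqref{step2} equals
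\begin{equation}\label{resid}
\sum\rho_\tau\big(T_{\tilde\delta_n}(\tilde\eta_t)-\theta_\tau'x_t(\tilde\phi_n)\big).
\end{equation}
The regressors $x_t(\phi)$ are nonnegative, and they are bounded because $\theta'x_t(\phi)=1$.

\section{Asymptotic properties of the hybrid quantile estimator}

The value $h_1$ and the law of $\eta_t$ are fixed, while the parameter may change with $n$.

\begin{ass}\label{A1}
The sample $\epsilon_1,\dots,\epsilon_n$ follows \eqref{model} with parameter $\phi_n$, and $\phi_n$ converges to an interior point $\phi_0$ of $\Phi$.
\end{ass}

\begin{ass}\label{A2}
$P(\eta_t=0)=0$, $0<P(\eta_t>0)<1$, $E|\eta_t|^r=1$ and $E|\eta_t|^{2r}<\infty$.
\end{ass}

\begin{ass}\label{A3}
$q\ne0$, and the distribution function $F$ of $\eta_t$ is differentiable at $q$ with $f=F'(q)>0$.
\end{ass}

Assumption \ref{A1} includes the usual setting $\phi_n\equiv\phi_0$. Assumption \ref{A3} excludes the level at which $\theta_\tau=0$ and the conditional quantile vanishes identically. It makes $q$ an accumulation point of the support of $\eta_t$. Consequently $\sigma_a^2=\var\{\log a_0(\eta_t)\}$ lies in $(0,\infty)$, and the centred vector
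\[
e_t=(e_{1t},e_{2t})'=\Big(\frac{|\eta_t|^r-1}{r},\ \frac{\tau-\ind(\eta_t<q)}{qf}\Big)'
\]
has a nonsingular covariance matrix $V$. Let $b_n=T_{\delta_n}(q)$ and $b_0=T_{\delta_0}(q)$. The values of the parameters of interest under $\phi_n$ are denoted by $\theta_{\tau n}$, $\phi_{\tau n}$, $\omega_{\tau n}$ and $\lambda_{\tau n}$.

The Gaussian limits involve the stationary ergodic processes
\begin{gather*}
w_t^*=\Big\{\omega_0\sum_{j\ge0}\prod_{i=1}^ja_0(\eta_{t-i})\Big\}^{-1},\qquad B_t^*=a_0(\eta_t)+\omega_0w_t^*,\\
x_{t+1}^*=\frac{\big(w_t^*,(\eta_t^+)^{\delta_0},(-\eta_t^-)^{\delta_0},1\big)'}{B_t^*},\qquad
D_t^*=\sum_{j\ge0}d(\phi_0,x_{t-j}^*)\prod_{i=1}^j\frac{\beta_0}{B_{t-i}^*},
\end{gather*}
where $d(\phi,x)=\delta^{-1}(x',\delta^{-1}\sum_{i=1}^4\theta_ix_i\log x_i)'$ and $0\log0=0$. Put
\[
J=E(D_t^*D_t^{*\prime}),\qquad\Omega=E(x_t^*x_t^{*\prime}),\qquad H=E(x_t^*D_t^{*\prime}).
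\]
When $\gamma_0<0$, define, with $\iota=(0,\dots,0,1)'$,
\begin{equation}\label{X}
K=(\Id,\ \theta_0\log|q|)-\delta_0\Omega^{-1}H,\quad
X_t=\begin{pmatrix}b_0KJ^{-1}D_t^*&b_0\delta_0\Omega^{-1}x_t^*\\ \iota'J^{-1}D_t^*&0\end{pmatrix},\quad
\Sigma=E(X_tVX_t').
\end{equation}
When $\gamma_0\ge0$, we have $w_t^*=0$ a.s., so the first coordinates of $x_t^*$ and $D_t^*$ vanish. After deleting them and the first coordinate of $\theta_0$, the same formulas define $J_\lambda$, $\Omega_\lambda$, $H_\lambda$, $X_{\lambda,t}$ and the $4\times4$ matrix $\Sigma_\lambda$.

For the intercept we need the following theorem of Babillot et al.\ (1997); see also Buraczewski (2007, Theorem 2.1). Let $(A,B)$ be random with $A>0$, $E\log A=0$, $A\not\equiv1$, $P(Ax+B=x)<1$ for all $x$, and $E(|\log A|+\log^+|B|)^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. Then the Markov kernel $x\mapsto Ax+B$ has a nonzero invariant Radon measure on $\mathbb R$, unique up to a constant factor. When $\gamma_0=0$, let $\nu$ be this measure for $(A,B)=(a_0(\eta_t),\omega_0)$, and put
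\[
g(h)=E\log\Big\{1+\frac{\omega_0}{a_0(\eta_t)h}\Big\},\qquad
\kappa=\frac{\int h^{-2}\,\nu(dh)}{\int g(h)\,\nu(dh)},\qquad
s_\tau^2=b_0^2\delta_0^2\var(e_{2t}-\beta_0e_{1t}).
\]
We shall see that $0<\kappa<\infty$. If moreover $\sqrt n\gamma_n\to c\in[-\infty,\infty]$, define, for a standard Brownian motion $\mathbb B$,
\begin{equation}\label{ell}
(\ell_n,\Lambda_c)=\begin{cases}
\big(n|\gamma_n|,\ 1\big),&c=-\infty,\\[2pt]
\big(\sqrt n,\ \max_{0\le y\le1}\{\sigma_a\mathbb B(y)-cy\}\big),&c\in\mathbb R,\\[2pt]
\big(1/\gamma_n,\ \max_{y\ge0}\{\sigma_a\mathbb B(y)-y\}\big),&c=+\infty.
\end{cases}
\end{equation}
Finally, set $\ell_n=n$ if $\gamma_0<0$, $\ell_n=1$ if $\gamma_0>0$, and $I_n=\sum h_t^{-2}$.

\begin{thm}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold.

(i) [Stationary case] If $\gamma_0<0$, then $\sqrt n(\hat\phi_{\tau n}-\phi_{\tau n})\to_dN(0,\Sigma)$, and $\Sigma$ is positive definite.

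(ii) [Slopes and power, explosive and boundary cases] If $\gamma_0\ge0$, then
\begin{equation}\label{slopes}
\sqrt n(\hat\lambda_{\tau n}-\lambda_{\tau n})\to_dZ_\lambda\sim N(0,\Sigma_\lambda),
\end{equation}
and $\Sigma_\lambda$ is positive definite.

(iii) [Intercept, at and near the boundary] If $\gamma_0=0$ and $\sqrt n\gamma_n\to c\in[-\infty,\infty]$, then, jointly with \eqref{slopes},
\[
\big(I_n/\ell_n,\ \sqrt{I_n}(\hat\omega_{\tau n}-\omega_{\tau n})\big)\to_d(\kappa\Lambda_c,\ s_\tau Z),
\]
where $Z\sim N(0,1)$ is independent of $(\Lambda_c,Z_\lambda)$. In particular,
\begin{align*}
\sqrt{n|\gamma_n|}\,(\hat\omega_{\tau n}-\omega_{\tau n})&\to_dN(0,s_\tau^2/\kappa)&&\text{if }c=-\infty,\\
n^{1/4}(\hat\omega_{\tau n}-\omega_{\tau n})&\to_ds_\tau Z/\sqrt{\kappa\Lambda_c}&&\text{if }c\in\mathbb R,\\
\gamma_n^{-1/2}(\hat\omega_{\tau n}-\omega_{\tau n})&\to_d\frac{s_\tau}{\sigma_a}\sqrt{\frac2\kappa}\;t_2&&\text{if }c=+\infty,
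\end{align*}
where $t_2$ is a Student variable with two degrees of freedom.
\end{thm}

\begin{rem}
If the power is known, delete the last coordinate of $D_t^*$, the last column of $K$ and the last row of $X_t$. The proofs apply with the same deletions, and the covariance matrices in (i) and (ii) become those of Wang et al.\ (2019). A random $h_1$ independent of $\{\eta_t:t\ge1\}$, such as the stationary one, is covered by conditioning, since the limits do not involve $h_1$.
\end{rem}

\begin{rem}
For a fixed parameter with $\gamma_0=0$, the rate is $n^{1/4}$ and $\Lambda_0$ has the law of $\sigma_a|N(0,1)|$. Although $h_t\to_p\infty$, the volatility spends a time of order $\sqrt n$ at bounded levels, and these visits identify the intercept. Proposition 5.2 of Francq and Zako\"{\i}an (2013a) is stated for $\gamma_0\ge0$ and implies that no test has power against an intercept $\omega_0+\upsilon_n$ with $\upsilon_n\to0$. This cannot hold at $\gamma_0=0$: for Gaussian innovations and $\upsilon_n=n^{-1/8}$, part (iii) shows that $\hat\omega_{\tau n}$ separates the two hypotheses. Their result for $\gamma_0>0$ is not affected.
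\end{rem}

The same visits explain why \eqref{FZ} had to be removed.

\begin{prop}\label{void}
If $\gamma_0=0$, $\beta_0>0$ and $0<\sigma_a<\infty$, then
\[
\liminf_{n\to\infty}\frac1{\sqrt n}\sum_{t=1}^nE\Big\{1+\sum_{i=1}^{t-1}a_0(\eta_1)\cdots a_0(\eta_i)\Big\}^{-1}\ge\frac{\beta_0\sigma_a}{\sqrt{2\pi}},
\]
and hence \eqref{FZ} fails.
\end{prop}

Assumption 3.1 of Wang et al.\ (2019) implies $\beta_0>0$ and $0<\sigma_a<\infty$, so part (iii) of their Theorem 3.1 applies to no model. The expectation in \eqref{FZ} is a survival probability of a critical branching process in a random environment, for which the order $t^{-1/2}$ goes back to Kozlov (1976). We include a short direct proof.

The next result shows that the rates for the intercept cannot be improved. Its extra condition holds for normal and Student innovations.

\begin{thm}\label{lower}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\sqrt n\gamma_n$ converge in $[-\infty,\infty]$. Suppose that the Kullback--Leibler divergence between the laws of $\eta_t$ and $e^y\eta_t$ satisfies $\mathrm{KL}(\eta_t\,\|\,e^y\eta_t)\le Cy^2$ for $0\le y\le1$. Let $\phi_n^\dagger$ be $\phi_n$ with its intercept increased by $2\varepsilon_0\ell_n^{-1/2}/|b_n|$, which leaves $\gamma_n$ unchanged. If $\varepsilon_0>0$ is small enough, every sequence of estimators $\check\omega_n$ satisfies
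\[
\liminf_{n\to\infty}\max_{\phi\in\{\phi_n,\phi_n^\dagger\}}P_\phi\big(\sqrt{\ell_n}\,|\check\omega_n-\omega_\tau|\ge\varepsilon_0\big)\ge\frac14 .
\]
\end{thm}

For such innovations, the intercept is thus consistently estimable if and only if $\lim\gamma_n\le0$. The negative half of this statement is known for a fixed explosive GARCH$(1,1)$ model (Francq and Zako\"{\i}an, 2012).

We turn to variance estimation. Let $\tilde F$ be the empirical distribution function of the residuals, $\tilde q$ its $\tau$th quantile, and
\[
\tilde f=\tfrac12n^{1/5}\{\tilde F(\tilde q+n^{-1/5})-\tilde F(\tilde q-n^{-1/5})\}.
\]
Form $\tilde e_t$ from $(\tilde\eta_t,\tilde q,\tilde f)$ and let $\tilde V=n^{-1}\sum\tilde e_t\tilde e_t'$. Form $\tilde X_t$ as in \eqref{X} from $\tilde\phi_n$, $\tilde q$, $x_t(\tilde\phi_n)$ and $D_t(\tilde\phi_n)$, with sample means in place of $J$, $\Omega$ and $H$. No coordinate is deleted, whatever the regime. Our estimator is
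\[
\tilde\Sigma=\frac1n\sum\tilde X_t\tilde V\tilde X_t' .
\]

\section{Uniformly valid tests for the intercept, asymmetry and power}

For a fixed $m\times5$ matrix $\Pi$ of rank $m$, consider the Wald statistic
\[
W_n(\phi)=n(\hat\phi_{\tau n}-\phi_\tau)'\Pi'(\Pi\tilde\Sigma\Pi')^{-1}\Pi(\hat\phi_{\tau n}-\phi_\tau),
\]
set to zero when it is undefined. It depends on $\phi$ only through $\Pi\phi_\tau$, and it requires no estimate of $\gamma_n$, $c$ or $\kappa$.

\begin{cor}\label{wald}
Let Assumptions \ref{A2}--\ref{A3} hold. Let $\mathcal K$ be a compact subset of the interior of $\Phi$, let $\varepsilon_n\downarrow0$ arbitrarily slowly, and put $\mathcal K_n=\{\phi\in\mathcal K:\gamma(\phi)\le\varepsilon_n\}$. Then
\[
\sup_{\phi\in\mathcal K_n}\sup_{y}\big|P_\phi\{W_n(\phi)\le y\}-P(\chi_m^2\le y)\big|\to0 .
\]
If the first column of $\Pi$ is zero, $\mathcal K_n$ may be replaced by $\mathcal K$.
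\end{cor}

With $\Pi=(1,0,0,0,0)$, the usual normal confidence interval for the intercept is uniformly valid on $\mathcal K_n$. With $\Pi=(0,1,-1,0,0)$ we obtain an analogue of the local asymmetry test of Wang et al.\ (2019) for an unknown power, and $\Pi=(0,0,0,0,1)$ gives a test on the power. These two tests are uniformly valid over stationary, boundary and explosive parameters in $\mathcal K$.

\section{Conclusion}

Estimating the power changes the asymptotic covariance of the hybrid quantile estimator but not its rates. Near the boundary of stationarity, the information on the intercept is proportional to the running maximum of the random walk $-\sum_{i\le t}\log a(\eta_i;\phi_n)$. This yields three optimal rates and one uniformly valid studentization. The results concern first order models with a fixed innovation law, and we have not examined their finite-sample accuracy.

\appendix
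\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}

Assumptions \ref{A1}--\ref{A3} are in force, $n$ is large, and constants do not depend on $n$ or $t$. By passing to subsequences we may suppose that $\sqrt n\gamma_n\to c\in[-\infty,\infty]$. Then $1\le\ell_n\le n$, with $\ell_n\to\infty$ if $\gamma_0\le0$ and $\ell_n/n\to0$ if $\gamma_0\ge0$. Let $G=\diag(\sqrt{\ell_n},\sqrt n,\dots,\sqrt n)$, in whichever dimension is needed. Write $x_t=x_t(\phi_n)$, $D_t=D_t(\phi_n)$, and
\[
A_t=a(\eta_t;\phi_n),\qquad w_t=1/h_t,\qquad B_t=h_{t+1}/h_t=A_t+\omega_nw_t .
\]
There are positive constants with $w_t\le\bar w$ and $A_t\ge\underline\beta$. Also $\log A_t\to\log a_0(\eta_t)$ in every $L^p$.

Let $R_t(\phi)=\sigma_t(\phi)/h_t^{1/\delta_n}$ and $v_t(\phi)=R_t^\delta(\phi)$. With $k=\delta/\delta_n$,
\begin{equation}\label{v}
v_t(\phi)=\sum_{j=0}^{t-1}\beta^j\Big\{\omega w_t^k+\ind(j\le t-2)\,\alpha(\eta_{t-j-1})|\eta_{t-j-1}|^\delta\prod_{i=1}^{j+1}B_{t-i}^{-k}\Big\}.
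\end{equation}
Since $w_{t-j}\le\bar w$ and $|\eta_s|^{\delta_n}\le CB_s$, the $j$th term is at most
\begin{equation}\label{term}
C\beta^j(h_{t-j}/h_t)^k\le C\prod_{i=1}^j\beta A_{t-i}^{-k}.
\end{equation}
Both $\sigma_t^{\delta_n}(\phi_n)-\beta_n^{t-1}\omega_n$ and $h_t-\beta_n^{t-1}h_1$ equal the same nonnegative quantity. Hence, with $\chi_t=\prod_{i=1}^{t-1}(\beta_n/A_i)\le1$,
\begin{equation}\label{init}
C^{-1}\le v_t(\phi_n)\le C,\qquad|v_t(\phi_n)-1|\le C\beta_n^{t}w_t\le C\chi_t,\qquad E\chi_t\le C\rho^t .
\end{equation}

We need six lemmas. Lemma \ref{L1} measures the time spent by the volatility at low levels. Lemmas \ref{L2} and \ref{L3} give moment bounds and stationary approximations, and Lemma \ref{L4} is a joint central limit theorem. Lemmas \ref{L5} and \ref{L6} expand the estimators of Steps 1 and 2.

Let $S_j=\sum_{i=1}^j\log A_i$. Solving the recursion $h_{t+1}=\omega_n+A_th_t$ gives two expressions for $L_j=\log(h_{j+1}/h_1)-S_j$:
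\begin{equation}\label{L}
L_j=\sum_{t=1}^j\log\Big(1+\frac{\omega_nw_t}{A_t}\Big)=\log\Big(1+\frac{\omega_n}{h_1}\sum_{i=1}^je^{-S_i}\Big).
\end{equation}
When $\gamma_0=0$, put $m_n=n$ if $c<\infty$ and $m_n=\gamma_n^{-2}$ if $c=\infty$, and let
\[
\mathbb B_n(y)=-m_n^{-1/2}\sum_{1\le t\le ym_n}(\log A_t-\gamma_n).
\]

\begin{lem}\label{L1}
Let $\gamma_0=0$. Then

(i) $EL_n\le C\ell_n$ and $(\mathbb B_n,L_n/\ell_n)\to_d(\sigma_a\mathbb B,\Lambda_c)$, with $\Lambda_c$ the functional of $\mathbb B$ in \eqref{ell};

(ii) $\sum Ew_t^{1/2}\le C\ell_n$;

(iii) $0<\kappa<\infty$ and $I_n=\kappa L_n+o_p(\ell_n)$.
\end{lem}

\begin{proof}
(i) Donsker's theorem gives $\mathbb B_n\to_d\sigma_a\mathbb B$. Let $M_j=\max_{0\le i\le j}(-S_i)$. By \eqref{L}, $|L_j-M_j|\le C+\log(j+1)$. If $c<\infty$, then $\ell_n\ge\sqrt n$ and $M_n=\max_{0\le i\le n}\{\sqrt n\,\mathbb B_n(i/n)-i\gamma_n\}$. The two claims follow from Doob's inequality and continuous mapping.

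Let $c=\infty$. The supremum of a random walk whose steps have mean $-\mu<0$ and variance $\sigma^2$ has expectation at most $\sigma^2/(2\mu)$ (Kingman, 1962). Hence $Y=\sup_{i\ge0}(-S_i+i\gamma_n/2)$ satisfies $EY\le C/\gamma_n$. Since $L_n\le Y+C+\log(1/\gamma_n)$, we get $EL_n\le C\ell_n$.

Now fix $y\ge1$ and let $j=\lfloor ym_n\rfloor$, which is at most $n$ for large $n$. By the H\'ajek--R\'enyi inequality,
\[
P\big(S_i<i\gamma_n/2\text{ for some }i\ge j\big)\le C/(j\gamma_n^2)\le C/y .
\]
Outside this event $0\le L_n-L_j\le C+\log(1/\gamma_n)$, and therefore
\[
\gamma_nL_n=\gamma_nM_j+o(1)=\sup_{0\le s\le y}\{\mathbb B_n(s)-s\}+o(1).
\]
Let $n\to\infty$ and then $y\to\infty$.

(ii) Put $g_n(h)=E\log\{1+\omega_n/(A_th)\}$. For $h\ge1/\bar w$ we have $C^{-1}\le hg_n(h)\le C$. So \eqref{L} gives $\sum Ew_t\le CEL_n\le C\ell_n$.

By the strict Jensen inequality, $Ea_0(\eta_t)^{-1/2}>1$. Thus there is $\varepsilon>0$ such that $E(A_t+\omega_nw)^{-1/2}\ge1+\varepsilon$ for all $w\le\varepsilon$ and all large $n$. As $w_{t+1}=w_t/B_t$,
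\[
E(w_{t+1}^{1/2}\mid\mathcal F_{t-1})\ge(1+\varepsilon)w_t^{1/2}-Cw_t,
\]
where $C$ is chosen to make the right side negative when $w_t>\varepsilon$. Taking expectations and summing gives $\varepsilon\sum Ew_t^{1/2}\le\bar w^{1/2}+C\sum Ew_t$.

(iii) Let $\mu_n$ be the random measure on the compact space $[1/\bar w,\infty]$ which puts mass $w_t^{3/4}/\ell_n$ at $h_t$ for each $t\le n$. By (ii), its expected total mass is bounded and $E\mu_n((y,\infty])\le Cy^{-1/4}$. So $\{\mu_n\}$ is tight, and any subsequential limit in distribution $\mu$ has a.s.\ no mass at $\infty$. Regard $\nu'(dh)=h^{3/4}\mu(dh)$ as a random Radon measure on $\mathbb R$.

For continuous $\varphi$ with compact support, let $P_n\varphi(h)=E\varphi(\omega_n+A_th)$, and define $P_0$ likewise from $\phi_0$. On $[1/\bar w,\infty)$, the functions $P_n\varphi$ and $P_n\varphi^2$ vanish outside a fixed compact set, because $A_t\ge\underline\beta$. Moreover $P_n\varphi\to P_0\varphi$ uniformly there. By (ii), the martingale $\sum\{P_n\varphi(h_t)-\varphi(h_{t+1})\}$ has variance $O(\ell_n)$. Dividing by $\ell_n$ and passing to the limit gives $\int(P_0\varphi-\varphi)\,d\nu'=0$ a.s. Using a countable determining family of functions $\varphi$, we see that $\nu'$ is a.s.\ invariant for $P_0$. By uniqueness, it is a random nonnegative multiple of $\nu$.

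The martingale $L_n-\sum g_n(h_t)$ also has variance $O(\ell_n)$. Further, $h^{3/4}g_n(h)$ converges uniformly to $h^{3/4}g(h)$, which vanishes at $\infty$. Along the subsequence, therefore,
\[
(L_n/\ell_n,\ I_n/\ell_n)\to_d\Big(\int g\,d\nu',\ \int h^{-2}\,d\nu'\Big).
\]
Both limits are finite, and the first is a.s.\ positive by (i). Hence $\nu'\ne0$ a.s., $\nu$ is carried by $[1/\bar w,\infty)$, $\kappa\in(0,\infty)$, and the ratio of the second limit to the first is $\kappa$. Since the subsequence was arbitrary, (iii) follows.
\end{proof}

For small $\varepsilon>0$, let $N_\varepsilon$ be the set of $\phi\in\Phi$ such that every coordinate of $\lambda-\lambda_0$ is at most $\varepsilon$ in absolute value. It does not restrict $\omega$. Define the $\mathcal F_{t-1}$-measurable variables
\[
U_t=\sup_{\Phi}v_t^{-1}(\phi)+\sup_{N_{2\varepsilon}}v_t(\phi),\qquad
\pi_t=\sup_{N_{2\varepsilon}}w_t^k\sum_{j=0}^{t-1}\beta^j .
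\]
Then $U_t\ge2$ and $\pi_t\le CU_t$.

\begin{lem}\label{L2}
(i) On $N_\varepsilon$, the functions $\log R_t$, $R_t$, $R_t^{-r}$, $x_t(\cdot)$ and their partial derivatives of order at most three are bounded by $CU_t^{p_0}$, where $p_0$ depends only on $\Phi$ and $r$. The bound $CU_t^{p_0}\pi_t$ holds for those derivatives which involve $\omega$, and for the first coordinate $x_{t1}(\cdot)$ and its derivatives.

(ii) For every $p\ge1$ and all sufficiently small $\varepsilon$, we have $EU_t^p\le C$ and $\sum E(U_t^p\pi_t)\le C\ell_n$. If $\gamma_0>0$, then $E(U_t^p\pi_t)\le C\rho^t$.
\end{lem}

\begin{proof}
(i) Each summand in \eqref{v} is one of $\omega,\alpha_+,\alpha_-$ times $\beta^jy^\delta$, where $y$ does not depend on $\phi$. Its derivatives of order at most three are bounded by
\[
C(1+j)^3(1+|\log y|)^3\beta^jy^\delta\le C(\beta+\varepsilon)^j(y^{\delta+\varepsilon}+y^{\delta-\varepsilon}).
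\]
So on $N_\varepsilon$ the derivatives of any subsum of \eqref{v} are bounded by $CU_t$. They are bounded by $C\pi_t$ if only summands containing $\omega$ contribute. Each $\theta_ix_{ti}(\phi)v_t(\phi)$ is such a subsum, and $x_{t1}(\phi)=w_t^k/v_t(\phi)$. The chain rule now gives (i).

(ii) Let $C_0=\max(1,\underline\beta^{-1/2})$. We first show that
\begin{equation}\label{dom}
U_t^p\le\sum_{j=0}^{t-1}\Gamma_j(\eta_{t-1},\dots,\eta_{t-j}),\qquad\Gamma_j\ge0,\quad E\Gamma_j\le C(2C_0)^{-j}.
\end{equation}
Let $\zeta_t=\sup\beta\,a(\eta_t;\check\phi)^{-\delta/\check\delta}$, the supremum being over $\phi,\check\phi\in N_{2\varepsilon}$. This variable is bounded, and it decreases to $\beta_0/a_0(\eta_t)<1$ a.s.\ as $\varepsilon\downarrow0$. We may increase $p$ and then decrease $\varepsilon$ so that $E\zeta_t^p\le1/(4C_0)$. By \eqref{term},
\[
\sup_{N_{2\varepsilon}}v_t^p\le C\sum_{j=0}^{t-1}(1+j)^{2p}\prod_{i=1}^j\zeta_{t-i}^p,
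\]
which has the required form.

For $v_t^{-1}$, take $\varepsilon'\in(0,1)$. Let $j\in\{0,\dots,t-1\}$ be maximal such that $|\eta_{t-i}|\le\varepsilon'$ for $1\le i\le j$. For these $i$, $B_{t-i}$ is bounded by a constant free of $\varepsilon'$. If $j\le t-2$, then $|\eta_{t-j-1}|^{\delta_n}/B_{t-j-1}$ is bounded below by a positive constant depending on $\varepsilon'$. If $j=t-1$, then $w_t=w_1\prod_{i=1}^jB_{t-i}^{-1}$. In either case the $j$th term of \eqref{v} is at least $C^{-1}C_1^{-j}$ on $\Phi$, with $C_1$ free of $\varepsilon'$. Hence
\[
\sup_\Phi v_t^{-p}\le C\sum_{j=0}^{t-1}C_1^{pj}\prod_{i=1}^j\ind(|\eta_{t-i}|\le\varepsilon').
\]
Since $P(\eta_t=0)=0$, a small $\varepsilon'$ completes the proof of \eqref{dom}. In particular $EU_t^p\le C$.

Now $w_t^{1/2}\le C_0^jw_{t-j}^{1/2}$, and $w_{t-j}$ is independent of $(\eta_{t-1},\dots,\eta_{t-j})$. So \eqref{dom} gives
\[
\sum E(U_t^pw_t^{1/2})\le C\sum_{t=1}^n\sum_{j=0}^{t-1}2^{-j}Ew_{t-j}^{1/2}\le C\sum Ew_t^{1/2}.
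\]
If $\gamma_0\le0$, then $\beta_0<1$, and $\pi_t\le Cw_t^{1/2}$ for small $\varepsilon$. The claim follows from Lemma \ref{L1}(ii) when $\gamma_0=0$, and from $\ell_n=n$ when $\gamma_0<0$.

If $\gamma_0>0$, define $\zeta_t'$ as $\zeta_t$ with the factor $\beta$ replaced by $\max(1,\beta)$. Then $\pi_t\le Ct\prod_{i=1}^{t-1}\zeta_i'$. Since $\log\max(1,\beta_0)<\gamma_0$, we have $E\log\zeta_t'<0$ for small $\varepsilon$. So $E(\zeta_t')^s<1$ for some $s\in(0,1)$, and $E\pi_t^s\le C\rho^t$. Apply the Cauchy--Schwarz inequality to $U_t^p\pi_t\le CU_t^{p+1}\pi_t^{s/2}$.
\end{proof}

From now on, $\bar U_t$ denotes a variable $CU_t^p$ whose constants may change between occurrences. Only finitely many exponents are used, all depending only on $\Phi$ and $r$, and we fix $\varepsilon$ accordingly.

Let $v_t^*(\phi)\in(0,\infty]$ be the series \eqref{v} extended over all $j\ge0$, without the indicator, and with $(w_t^*,B_t^*,\delta_0)$ in place of $(w_t,B_t,\delta_n)$.

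\begin{lem}\label{L3}
Let $t=t_n\to\infty$ in any manner.

(i) $w_t-w_t^*$, $x_t-x_t^*$ and $D_t-D_t^*$ tend to zero in $L^2$.

(ii) $1/v_t^*$ is a.s.\ continuous on $\Phi$, and $\sup_\Phi|1/v_t-1/v_t^*|\to_p0$.

(iii) If $v_t^*(\phi)=1$ a.s., then $\lambda=\lambda_0$, and also $\omega=\omega_0$ when $\gamma_0<0$. The matrices $J$ and $\Omega$ are nonsingular when $\gamma_0<0$, and $J_\lambda$ and $\Omega_\lambda$ are nonsingular when $\gamma_0\ge0$.
\end{lem}

\begin{proof}
(i) We have $h_t=\omega_n\sum_{j=0}^{t-2}\prod_{i=1}^jA_{t-i}+h_1\prod_{i=1}^{t-1}A_i$. For fixed $j$, the $j$th term differs by $o_p(1)$ from that of $1/w_t^*$. If $\gamma_0\ge0$, the latter series diverges, so $w_t\to_p0$. If $\gamma_0<0$, then $EA_t^s\le\rho$ for some $s\in(0,1)$. The tails are then uniformly small in probability, and $Eh_t^s\le C$. In both cases $w_t-w_t^*\to_p0$. Together with \eqref{init}, this gives $x_t-x_t^*\to_p0$. Both differences are bounded.

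Differentiating $\log\sigma_t=\delta^{-1}\log(\theta'z_t)$ gives $D_t=d(\phi_n,x_t)+\beta_nx_{t4}D_{t-1}$ and $D_1=d(\phi_n,x_1)$. The function $d$ is continuous and bounded on the relevant set. By \eqref{init}, $\prod_{i=0}^{j-1}\beta_nx_{t-i,4}\le C\prod_{i=1}^j(\beta_n/A_{t-i})$, which has $L^2$ norm at most $C\rho^j$. Iterating the recursion and comparing term by term proves the claim for $D_t$.

(ii) Let $\Phi_\infty=\{\phi\in\Phi:\log\beta\ge\gamma_0^+\delta/\delta_0\}$. Near any point outside $\Phi_\infty$, the suprema of the $j$th terms of $v_t$ and $v_t^*$ have a moment of small positive order bounded by $C\rho^j$. For $\gamma_0<0$ this follows from the first bound in \eqref{term}, because $\beta<1$ and $Eh_t^s\le C$. For $\gamma_0\ge0$ it follows from the second bound, because the local supremum of $\beta A_t^{-k}$ is bounded and has a negative expected logarithm. Thus, on compact subsets of $\Phi\setminus\Phi_\infty$, $v_t^*$ is a.s.\ continuous and $v_t-v_t^*\to_p0$ uniformly. The same holds for the reciprocals, since $\inf_\Phi v_t^*>0$ a.s.

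Almost surely, $v_t^*=\infty$ on all of $\Phi_\infty$. For $\gamma_0<0$ this is clear from $\beta\ge1$ and $w_t^*>0$. For $\gamma_0\ge0$, the centred random walk $\sum_{i=1}^j\{\gamma_0-\log a_0(\eta_{t-i})\}$ is nonnegative for infinitely many $j$. For these $j$, we have $\prod_{i=1}^j\beta a_0(\eta_{t-i})^{-\delta/\delta_0}\ge1$ throughout $\Phi_\infty$. The variables $\eta_{t-j-1}$ at these stopping times are i.i.d.\ and nonzero, so the series diverges.

As $v_t^*$ is lower semicontinuous, it follows that $1/v_t^*$ is continuous on $\Phi$. Given $\varepsilon'>0$, Dini's theorem provides an integer $m$ and an open set $O\supset\Phi_\infty$ such that, with probability at least $1-\varepsilon'$, the $m$th partial sum of $v_t^*$ exceeds $1/\varepsilon'$ on $O$. The $m$th partial sums of $v_t$ and $v_t^*$ differ by $o_p(1)$ uniformly on $\Phi$. On that event, both $1/v_t$ and $1/v_t^*$ are therefore at most $\varepsilon'+o_p(1)$ on $O$. This proves (ii).

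(iii) With $k=\delta/\delta_0$, we have $(B_t^*)^kv_{t+1}^*=\omega(w_t^*)^k+\alpha(\eta_t)|\eta_t|^\delta+\beta v_t^*$. Suppose $v_t^*=1$ a.s. By independence and continuity,
\[
\{\alpha_0(x)y+\beta_0+\omega_0w\}^k=\alpha(x)y^k+\beta+\omega w^k,\qquad y=|x|^{\delta_0},
\]
for all $x$ and $w$ in the supports of $\eta_t$ and $w_t^*$. The support of $\eta_t$ accumulates at $q\ne0$. By analyticity, the identity holds for all $y>0$ with the coefficients $\alpha_0(q)$ and $\alpha(q)$. Differentiating in $y$ shows that $\{\alpha_0(q)+(\beta_0+\omega_0w)/y\}^{k-1}$ is constant in $y$. So $k=1$, and then $\beta+\omega w=\beta_0+\omega_0w$. Since $\eta_t$ takes both signs, $\alpha_\pm=\alpha_{0\pm}$. Finally, $w_t^*$ is zero if $\gamma_0\ge0$ and nondegenerate if $\gamma_0<0$. This proves the first assertion.

If $u'x_t^*=0$ a.s., then $u_1w+u_2(x^+)^{\delta_0}+u_3(-x^-)^{\delta_0}+u_4=0$ on the same supports. Hence $u_2=u_3=0$ and $u_1w+u_4=0$, which settles $\Omega$ and $\Omega_\lambda$.

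If $u'D_t^*=0$ a.s., the recursion for $D_t^*$ gives $u'd(\phi_0,x_{t+1}^*)=0$ a.s. Multiply by $B_t^*$, and put $y=\alpha_0(q)|x|^{\delta_0}$ and $y_0=\beta_0+\omega_0w$. Arguing as above, $u_5\{y\log y-(y+y_0)\log(y+y_0)\}$ is affine in $y>0$. The function in braces is strictly convex, so $u_5=0$. We are then in the previous case.
\end{proof}

Let $J_n=\sum D_tD_t'$, $\Omega_n=\sum x_tx_t'$ and $H_n=\sum x_tD_t'$. By Lemma \ref{L3}(i) and the ergodic theorem, $(J_n,\Omega_n,H_n)/n\to_p(J,\Omega,H)$. By Lemma \ref{L2}, the entries in their first rows and columns are $O_p(\ell_n)$. If $\gamma_0=0$, put $\varsigma_n=\delta_n(1-\beta_n)$. Since $x_{t1}=w_t/v_t(\phi_n)$ and $D_{t1}=(1-\beta_n^t)x_{t1}/\varsigma_n$, \eqref{init} gives
\begin{equation}\label{first}
x_{t1}=w_t+O(\rho^t),\qquad D_{t1}=w_t/\varsigma_n+O(\rho^t).
\end{equation}
In this case $G^{-1}J_nG^{-1}$, $G^{-1}\Omega_nG^{-1}$ and $G^{-1}H_nG^{-1}$ are therefore equal, up to $o_p(1)$, to
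\begin{equation}\label{gram}
\diag\Big(\frac{I_n}{\varsigma_n^2\ell_n},J_\lambda\Big),\qquad
\diag\Big(\frac{I_n}{\ell_n},\Omega_\lambda\Big),\qquad
\diag\Big(\frac{I_n}{\varsigma_n\ell_n},H_\lambda\Big).
\end{equation}
By Lemmas \ref{L1} and \ref{L3}(iii), whenever $\gamma_0\le0$ the three normalized matrices, and the inverses of the first two, are $O_p(1)$.

\begin{lem}\label{L4}
Let $\gamma_0=0$ and $\bar e_t=b_0\delta_0(e_{2t}-\beta_0e_{1t})/s_\tau$. Then
\[
\Big(\frac{I_n}{\ell_n},\ \frac1{\sqrt n}\sum X_{\lambda,t}e_t,\ \frac1{\sqrt{I_n}}\sum w_t\bar e_t\Big)\to_d(\kappa\Lambda_c,Z_\lambda,Z),
\]
where $Z_\lambda\sim N(0,\Sigma_\lambda)$, and $Z\sim N(0,1)$ is independent of $(\Lambda_c,Z_\lambda)$.
\end{lem}

\begin{proof}
Denote the second component by $Z_n$. In this proof only, set $w_t=1$ for $t>n$. Let $I_t=\sum_{s=1}^tw_s^2$, which is $\mathcal F_{t-1}$-measurable, and
\[
\mathbb W_n(y)=\ell_n^{-1/2}\sum_{t\ge1}w_t\bar e_t\ind(I_t\le y\ell_n).
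\]
The sum of conditional variances is $y+O(1/\ell_n)$. The weights are $O(\ell_n^{-1/2})$, so the Lindeberg condition holds. By the functional martingale central limit theorem (Helland, 1982), $\mathbb W_n$ converges to a standard Brownian motion $\mathbb W$.

The variables $\mathbb W_n(y)$, $\mathbb B_n(y')$ and $Z_n$ are martingale sums for one filtration, and all satisfy the Lindeberg condition. By the ergodic theorem, the conditional covariances of the last two converge to constants. By Lemma \ref{L1}(ii), the conditional covariance of the first two is bounded by
\[
C(\ell_nm_n)^{-1/2}\Big(\sum w_t+y\ell_n\Big)=O_p\big(\sqrt{\ell_n/m_n}\big)=o_p(1).
\]
For any $M>0$, that of $\mathbb W_n(y)$ and $Z_n$ is bounded by
\[
\frac{CM}{\sqrt{n\ell_n}}\sum w_t+C\Big\{\frac{I_n}{\ell_n}\cdot\frac1n\sum\|X_{\lambda,t}\|^2\ind(\|X_{\lambda,t}\|>M)\Big\}^{1/2},
\]
which vanishes as $n\to\infty$ and then $M\to\infty$. The martingale central limit theorem and the Cram\'er--Wold device give $(\mathbb B_n,Z_n,\mathbb W_n)\to_d(\sigma_a\mathbb B,Z_\lambda,\mathbb W)$. The limit is Gaussian, and $\mathbb W$ is independent of $(\mathbb B,Z_\lambda)$.

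Because $\Lambda_c$ is a function of $\mathbb B$, Lemma \ref{L1} shows that $I_n/\ell_n\to_d\kappa\Lambda_c>0$ jointly with this convergence. The third component in the lemma equals $\mathbb W_n(I_n/\ell_n)/\sqrt{I_n/\ell_n}$. It converges to $\mathbb W(\kappa\Lambda_c)/\sqrt{\kappa\Lambda_c}$, which is standard normal conditionally on $(\mathbb B,Z_\lambda)$.
\end{proof}

\begin{lem}\label{L5}
If $\gamma_0\le0$, then
\[
G(\tilde\phi_n-\phi_n)=GJ_n^{-1}\sum D_te_{1t}+o_p(1)=O_p(1).
\]
If $\gamma_0>0$, the same holds after deleting the first coordinate of every vector and the first row and column of $G$ and $J_n$.
\end{lem}

\begin{proof}
The estimator minimizes $Q_n=\sum l_t$, where $l_t=r\log R_t+|\eta_t|^rR_t^{-r}$.

\emph{First-order consistency.} Define $l_t^*$ in the same way from $R_t^*=(v_t^*)^{1/\delta}$. For $M>0$, $\min(l_t,M)$ is a continuous function of $(1/v_t,\delta,\eta_t)$, also at $1/v_t=0$. Its absolute value is at most $M+C\log U_t$, which is uniformly integrable. Lemma \ref{L3}(ii) and the uniform ergodic theorem give
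\[
\sup_\Phi\Big|\frac1n\sum\min\{l_t(\phi),M\}-\bar l_M(\phi)\Big|\to_p0,
\]
where $\bar l_M(\phi)=E\min\{l_t^*(\phi),M\}$ is continuous. As $M\uparrow\infty$, $\bar l_M$ increases to $E\{r\log R_t^*+(R_t^*)^{-r}\}$, which exceeds one unless $v_t^*(\phi)=1$ a.s. So on any compact set that contains no such $\phi$, we have $\min\bar l_M>1$ for some $M$. On the other hand, $Q_n(\phi_n)/n\to_p1$ by \eqref{init}. Lemma \ref{L3}(iii) now gives $\tilde\lambda_n\to_p\lambda_0$, and also $\tilde\omega_n\to_p\omega_0$ if $\gamma_0<0$.

\emph{Derivatives.} By \eqref{init} and Lemma \ref{L2},
\begin{align}
\partial Q_n(\phi_n)&=-r\sum D_te_{1t}+O_p(1),\label{score}\\
\partial^2Q_n(\phi_n)&=r^2J_n+r\sum e_{1t}\{r^2D_tD_t'-r\,\partial^2\log R_t(\phi_n)\}+O_p(1).\label{hess}
\end{align}
The entries of these martingale sums are $O_p(\sqrt n)$, and they are $O_p(\sqrt{\ell_n})$ if they involve $\omega$. Uniformly on $N_\varepsilon$, the derivatives of $Q_n$ of orders one to three are $O_p(n)$, and they are $O_p(\ell_n)$ if they involve $\omega$.

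Let $\gamma_0\ge0$. It follows that, uniformly in $\omega$ and in $\lambda$ on the segment from $\lambda_n$ to $\tilde\lambda_n$,
\begin{equation}\label{prof}
\partial_\lambda Q_n(\omega,\lambda_n)=\partial_\lambda Q_n(\phi_n)+O_p(\ell_n),\qquad
n^{-1}\partial_\lambda^2Q_n(\omega,\lambda)=r^2J_\lambda+o_p(1).
\end{equation}
If $\gamma_0>0$, then $\ell_n=1$, and the equation $\partial_\lambda Q_n(\tilde\phi_n)=0$ proves the lemma.

\emph{Consistency of the intercept when $\gamma_0=0$.} By \eqref{prof}, Taylor's formula in $\lambda$ and completion of the square,
\[
Q_n(\tilde\phi_n)-Q_n(\tilde\omega_n,\lambda_n)\ge-O_p\{(\sqrt n+\ell_n)^2/n\}=-o_p(\ell_n).
\]
Next let
\[
y_t(\omega)=r\log\frac{R_t(\omega,\lambda_n)}{R_t(\phi_n)}=\frac r{\delta_n}\log\Big\{1+(\omega-\omega_n)x_{t1}\sum_{j=0}^{t-1}\beta_n^j\Big\}.
\]
The expression in braces lies between $1$ and $\omega/\omega_n$. So $C^{-1}|\omega-\omega_n|w_t\le|y_t|\le C$ and $|\partial y_t/\partial\omega|\le Cw_t$. By \eqref{init}, uniformly in $\omega$,
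\[
Q_n(\omega,\lambda_n)-Q_n(\phi_n)=\sum(y_t+e^{-y_t}-1)+r\sum e_{1t}(e^{-y_t}-1)+O_p(1).
\]
The first sum is at least $C^{-1}(\omega-\omega_n)^2I_n$. The second vanishes at $\omega_n$, and its derivative in $\omega$ has $L^2$ norm at most $C(EI_n)^{1/2}\le C\sqrt{\ell_n}$. Integrating this derivative shows that its supremum is $O_p(\sqrt{\ell_n})$. Since $Q_n(\tilde\phi_n)\le Q_n(\phi_n)$, we obtain $(\tilde\omega_n-\omega_n)^2I_n=o_p(\ell_n)$. By Lemma \ref{L1}, $\tilde\omega_n\to_p\omega_0$.

\emph{Expansion when $\gamma_0\le0$.} We now know that $\tilde\phi_n\to_p\phi_0$. By \eqref{hess} and the bounds on the third derivatives,
\[
G^{-1}\partial^2Q_n(\phi)G^{-1}=r^2G^{-1}J_nG^{-1}+o_p(1)
\]
uniformly on the segment from $\phi_n$ to $\tilde\phi_n$. The result follows from $\partial Q_n(\tilde\phi_n)=0$, \eqref{score} and $GJ_n^{-1}G=O_p(1)$.
\end{proof}

\begin{lem}\label{L6}
If $\gamma_0\le0$, then
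\begin{equation}\label{bah}
G\{\hat\theta_{\tau n}-T_{\tilde\delta_n}(q)\tilde\theta_n\}=\delta_nb_nG\,\Omega_n^{-1}\Big\{\sum x_te_{2t}-H_n(\tilde\phi_n-\phi_n)\Big\}+o_p(1).
\end{equation}
If $\gamma_0>0$, the same holds after deleting the first coordinate of every vector and the first row and column of $G$, $\Omega_n$ and $H_n$.
\end{lem}

\begin{proof}
We linearize the subgradient and then use convexity, a standard route in quantile regression (see Koenker and Zhao, 1996). Suppose first that $\gamma_0\le0$. Let $u=(u_1,u_2)\in\mathbb R^5\times\mathbb R^4$ range over a fixed bounded set. Put $\phi=\phi_n+G^{-1}u_1$ and $\theta_\tau=T_\delta(q)\theta+G^{-1}u_2$. A subgradient in $u_2$ of \eqref{resid}, evaluated with $\phi$ in place of $\tilde\phi_n$, is $-\Psi_n(u)$, where
\begin{align*}
\Psi_n(u)&=\sum G^{-1}x_t(\phi)\big\{\tau-\ind(\eta_t<q+\xi_t(u))\big\},\\
\xi_t(u)&=R_t(\phi)\,T_\delta^{-1}\big(T_\delta(q)+u_2'G^{-1}x_t(\phi)\big)-q .
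\end{align*}
Let $\xi_t^0(u)=q\{D_t'G^{-1}u_1+(\delta_nb_n)^{-1}x_t'G^{-1}u_2\}$. We claim that
\begin{equation}\label{lin}
\sup_u\Big\|\Psi_n(u)-f\sum G^{-1}x_t\{qe_{2t}-\xi_t^0(u)\}\Big\|\to_p0 .
\end{equation}

Put $\Delta_t=\bar U_t(n^{-1/2}+\ell_n^{-1/2}\pi_t)$ and $\Delta_t'=\ell_n^{-1/2}\Delta_t+\bar U_t\chi_t$. Since $q\ne0$, for small $y$ we have
\[
T_\delta^{-1}(T_\delta(q)+y)=q+y\{q/(\delta_nb_n)+O(|y|+|\delta-\delta_n|)\}.
\]
This applies to $y=u_2'G^{-1}x_t(\phi)=O(\ell_n^{-1/2})$. By Lemma \ref{L2}(i), the remainders in the linear Taylor expansions of $R_t(\phi)$ and $x_t(\phi)$ at $\phi_n$ are at most $\bar U_t(n^{-1}+\ell_n^{-1}\pi_t)$. Together with \eqref{init}, this gives
\begin{equation}\label{env}
\|G^{-1}x_t\|+\|G^{-1}D_t\|\le\Delta_t,\quad
\|x_t(\phi)-x_t\|+\|D_t(\phi)-D_t\|\le\Delta_t,\quad
|\xi_t-\xi_t^0|\le\Delta_t'.
\end{equation}
Since $\Delta_t\le\bar U_t\ell_n^{-1/2}$, Lemma \ref{L2}(ii) and \eqref{init} give
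\begin{equation}\label{sums}
\sum E\Delta_t^2\le C,\qquad\sum E\{\Delta_t\Delta_t'+\Delta_t(\Delta_t+\Delta_t')^2\}\le C\ell_n^{-1/2}.
\end{equation}

First we replace the factor $x_t(\phi)$ in $\Psi_n$ by $x_t$. The error is
\[
qf\sum G^{-1}\{x_t(\phi)-x_t\}e_{2t}+\sum G^{-1}\{x_t(\phi)-x_t\}\{\ind(\eta_t<q)-\ind(\eta_t<q+\xi_t)\}.
\]
In the first sum, expand $x_t(\phi)$. The coefficient of $u_1$ is a martingale with variance $O(1/\ell_n)$, and the remainders contribute $O_p(\ell_n^{-1/2})$. The second sum is at most $\ell_n^{-1/2}\sum\Delta_t\ind(|\eta_t-q|\le C\Delta_t+\Delta_t')$. Its mean tends to zero by \eqref{sums}, because $P(|\eta_t-q|\le y)\le Cy$.

Next let $y_t$ be $\mathcal F_{t-1}$-measurable with $|y_t|\le C\Delta_t+\Delta_t'$. Then
\begin{equation}\label{point}
\sum G^{-1}x_t\{\ind(\eta_t<q+y_t)-\ind(\eta_t<q)-fy_t\}\to_p0 .
\end{equation}
Indeed, the martingale part has variance at most $C\sum E(\Delta_t^2|y_t|)\to0$. For the compensator, use \eqref{sums} and the bound $|P(\eta_t<q+y)-\tau-fy|\le\varepsilon'|y|+C_{\varepsilon'}y^2$, which holds for every $\varepsilon'>0$.

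Cover the range of $u$ by finitely many balls of radius $\varepsilon'$. On the ball with centre $u^\circ$, both $\xi_t(u)$ and $\xi_t^0(u)$ lie between the two values $\xi_t^0(u^\circ)\pm(C\varepsilon'\Delta_t+\Delta_t')$. Apply \eqref{point} to these two values. Since the coordinates of $x_t$ are nonnegative, monotonicity bounds the supremum in \eqref{lin} by $C\varepsilon'\sum\Delta_t^2+o_p(1)$. This proves \eqref{lin}.

Now take $u_1=G(\tilde\phi_n-\phi_n)=O_p(1)$. Let $u_2^\circ=O_p(1)$ be the leading term on the right side of \eqref{bah}; it is the zero of the linear function in \eqref{lin}. Uniformly on the sphere $\|u_2-u_2^\circ\|=\varepsilon'$,
\[
-(u_2-u_2^\circ)'\Psi_n(u)=\frac{fq}{\delta_nb_n}(u_2-u_2^\circ)'G^{-1}\Omega_nG^{-1}(u_2-u_2^\circ)+o_p(1).
\]
As $q/b_n$ has a positive limit, this is positive on the whole sphere with probability tending to one. By convexity, all minimizers then lie inside the sphere. This proves \eqref{bah}.

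Finally let $\gamma_0>0$. The minimum of \eqref{resid} is at most its value at $\theta_\tau=0$, which is bounded by $(1+\max_{t\le n}|\eta_t|)^C\sum U_t$. Its first term is $\rho_\tau(T_{\tilde\delta_n}(\tilde\eta_1)-\omega_\tau/\tilde\omega_n)$. Hence $\hat\omega_{\tau n}=o_p(n^{C_2})$ for some constant $C_2$.

Use the coordinates $\lambda=\lambda_n+n^{-1/2}u_1$ and $\theta_\tau=T_\delta(q)\theta+(\varpi,n^{-1/2}u_2')'$, with $u_1\in\mathbb R^4$ and $u_2\in\mathbb R^3$. Let $\omega$ range over its whole interval and $\varpi$ over $[-n^{C_2},n^{C_2}]$. Consider the subgradient in $u_2$ only. The terms with $t\le n^{1/4}$ contribute $o_p(1)$ to \eqref{lin}, since the regressors are bounded. By Lemma \ref{L2}(ii), with probability tending to one, $\bar U_t\pi_t\le n^{-C_2-1}$ for all $t>n^{1/4}$. On this event and for these $t$, replacing $(\omega,\varpi)$ by $(\omega_n,0)$ changes $x_t(\phi)$ and $\xi_t$ by at most $C/n$.

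So the Taylor bounds, \eqref{env} and \eqref{sums} hold with $\ell_n$ replaced by $n$ and $\Delta_t=\bar U_tn^{-1/2}$. The proof of \eqref{lin} then applies uniformly in $(\omega,\varpi)$. The estimated slopes minimize \eqref{resid} when $(\omega,\varpi)$ is held at its estimated value, and the convexity argument finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{L5}, $T_{\tilde\delta_n}(q)=b_n\{1+(\tilde\delta_n-\delta_n)\log|q|\}+O_p(1/n)$. Put $K_n=(\Id,\ \theta_n\log|q|)-\delta_n\Omega_n^{-1}H_n$. For $\gamma_0\le0$ we have $GK_nG^{-1}=O_p(1)$, and Lemmas \ref{L5} and \ref{L6} give
\begin{equation}\label{final}
\begin{split}
G(\hat\theta_{\tau n}-\theta_{\tau n})&=b_nG\Big\{K_nJ_n^{-1}\sum D_te_{1t}+\delta_n\Omega_n^{-1}\sum x_te_{2t}\Big\}+o_p(1),\\
\sqrt n(\tilde\delta_n-\delta_n)&=\sqrt n\,\iota'J_n^{-1}\sum D_te_{1t}+o_p(1).
\end{split}
\end{equation}
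For $\gamma_0>0$ this holds with the first coordinates deleted. By Lemma \ref{L3}(i), we may replace $(x_t,D_t)$ by $(x_t^*,D_t^*)$ in the martingale sums that are normalized by $\sqrt n$. Thus
\begin{align}
\sqrt n(\hat\phi_{\tau n}-\phi_{\tau n})&=n^{-1/2}\sum X_te_t+o_p(1)&&\text{if }\gamma_0<0,\notag\\
\sqrt n(\hat\lambda_{\tau n}-\lambda_{\tau n})&=n^{-1/2}\sum X_{\lambda,t}e_t+o_p(1)&&\text{if }\gamma_0>0.\label{lamrep}
\end{align}
The central limit theorem for stationary ergodic martingale differences gives the limits in these two cases.

Let $\gamma_0=0$. By \eqref{gram} and $\ell_n/n\to0$, the matrices $GJ_n^{-1}G$, $G\Omega_n^{-1}G$ and $GK_nG^{-1}$ are block diagonal up to $o_p(1)$. So \eqref{lamrep} holds here too. The $(1,1)$ entry of $GK_nG^{-1}$ tends to $1-1/(1-\beta_0)=-\beta_0/(1-\beta_0)$. With \eqref{first}, the first coordinate of \eqref{final} becomes
\[
\sqrt{\ell_n}(\hat\omega_{\tau n}-\omega_{\tau n})=b_0\delta_0\frac{\sqrt{\ell_n}}{I_n}\sum w_t(e_{2t}-\beta_0e_{1t})+o_p(1).
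\]
Lemma \ref{L4} gives the limits in (ii) and (iii). For $c=\infty$, $\Lambda_c$ is exponential with mean $\sigma_a^2/2$. It therefore has the law of $\sigma_a^2\chi_2^2/4$, which yields the Student limit.

Finally, suppose $u'\Sigma u=0$. Since $V$ is nonsingular, $u'X_t=0$ a.s. The second column of $X_t$ forces $u_1=\dots=u_4=0$, and the first then forces $u_5=0$. The same argument applies to $\Sigma_\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{void}]
Run the recursion $h_{t+1}=1+a_0(\eta_t)h_t$ from $h_1=1$. The expectation in \eqref{FZ} is then $Ew_t$. The two expressions in \eqref{L} give
\[
\max(0,-S_n)\le L_n\le\beta_0^{-1}\sum w_t .
\]
By the central limit theorem and uniform integrability, $E\max(0,-S_n)/\sqrt n\to\sigma_a/\sqrt{2\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Given the same past observations, the volatility under $\phi_n^\dagger$ is $h_t^\dagger=h_t+(\omega_n^\dagger-\omega_n)\sum_{j=0}^{t-2}\beta_n^j$. Hence
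\[
0\le h_t^\dagger/h_t-1\le C\varepsilon_0\ell_n^{-1/2}\min(1,\pi_t).
\]
By the chain rule for the Kullback--Leibler divergence and Lemma \ref{L2}(ii), for small $\varepsilon_0$,
\[
\mathrm{KL}(P_{\phi_n}\,\|\,P_{\phi_n^\dagger})\le C\varepsilon_0^2\ell_n^{-1}\sum E\pi_t\le C\varepsilon_0^2\le\tfrac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\omega_\tau$ differ by $2\varepsilon_0\ell_n^{-1/2}$, so the two events $\{\sqrt{\ell_n}|\check\omega_n-\omega_\tau|<\varepsilon_0\}$ are disjoint. The two probabilities in the theorem therefore sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{wald}]
By compactness, continuity of $\gamma$ and P\'olya's theorem, it suffices to prove $W_n(\phi_n)\to_d\chi_m^2$ when $\phi_n\to\phi_0$ and $\sqrt n\gamma_n\to c$. The case $\gamma_0>0$ is needed only when the first column of $\Pi$ is zero.

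In every regime $G(\tilde\phi_n-\phi_n)=O_p(1)$; for $\gamma_0>0$ recall that $\ell_n=1$. So Lemma \ref{L2} and \eqref{init} give
\[
\sum\{\log R_t(\tilde\phi_n)\}^2=O_p(1),\qquad\sum(|\tilde\eta_t|^r-|\eta_t|^r)^2=O_p(1).
\]
Thus all but $O_p(n^{2/3})$ of the residuals $\tilde\eta_t=\eta_t/R_t(\tilde\phi_n)$ have $|\log R_t(\tilde\phi_n)|\le n^{-1/3}$. The empirical distribution function of the $\eta_t$ is uniformly within $O_p(n^{-1/2})$ of $F$. Therefore
\[
\sup_{|y|\le2}\big|\tilde F(q+yn^{-1/5})-\tau-fyn^{-1/5}\big|=o_p(n^{-1/5}).
\]
It follows that $\tilde q=q+o_p(n^{-1/5})$, $\tilde f\to_pf$ and $n^{-1}\sum\|\tilde e_t-e_t\|^2\to_p0$. Hence $\tilde V\to_pV$.

The matrix $G\tilde\Sigma G/n$ is a sum of products of $\tilde V$ with the plug-in versions of $b_n$, $\delta_n$, $GK_nG^{-1}$, $GJ_n^{-1}G$, $G\Omega_n^{-1}G$ and $G^{-1}H_nG^{-1}$. If $\gamma_0\le0$, \eqref{env} and \eqref{sums} show that plugging in changes each of these by $o_p(1)$. For $\gamma_0<0$ this gives $\tilde\Sigma\to_p\Sigma$. For $\gamma_0=0$, \eqref{gram} gives
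\[
G\tilde\Sigma G/n=\diag(s_\tau^2\ell_n/I_n,\ \Sigma_\lambda)+o_p(1).
\]

If $\gamma_0>0$, consider the plug-in versions of $G^{-1}J_nG^{-1}$, $G^{-1}\Omega_nG^{-1}$ and $G^{-1}H_nG^{-1}$. By Lemma \ref{L2}, their $(1,1)$ entries are $O_p(1)$, their off-diagonal blocks are $o_p(1)$, and their lower blocks tend to $J_\lambda$, $\Omega_\lambda$ and $H_\lambda$. The $(1,1)$ entries of the first two are bounded away from zero by the term $t=1$. So the lower $4\times4$ block of $\tilde\Sigma$ tends to $\Sigma_\lambda$.

Theorem \ref{main} now gives the result if $\gamma_0<0$ or if the first column of $\Pi$ is zero. In the remaining case $\gamma_0=0$. Row operations leave $W_n$ unchanged, so we may take the first column of $\Pi$ to be $(1,0,\dots,0)'$. Then $G\Pi G^{-1}\to\diag(1,\Pi_0)$, where $\Pi_0$ has rank $m-1$. By Theorem \ref{main}(iii),
\[
W_n(\phi_n)\to_dZ^2+Z_\lambda'\Pi_0'(\Pi_0\Sigma_\lambda\Pi_0')^{-1}\Pi_0Z_\lambda\sim\chi_m^2 .\qedhere
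\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babillot, M., Bougerol, P. and Elie, L. (1997). The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. \emph{Ann. Probab.} 25, 478--493.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.

Buraczewski, D. (2007). On invariant measures of stochastic recursions in a critical case. \emph{Ann. Appl. Probab.} 17, 1245--1272.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

Francq, C. and Zako\"{\i}an, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.

Francq, C. and Zako\"{\i}an, J.-M. (2013a). Inference in nonstationary asymmetric GARCH models. \emph{Ann. Statist.} 41, 1970--1998.

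Francq, C. and Zako\"{\i}an, J.-M. (2013b). Optimal predictions of powers of conditionally heteroscedastic processes. \emph{J. R. Stat. Soc. B} 75, 345--367.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. \emph{Scand. J. Statist.} 9, 79--94.

Hitczenko, P. and Weso{\l}owski, J. (2011). Renorming divergent perpetuities. \emph{Bernoulli} 17, 880--894.

Iksanov, A., Marynych, A. and Nikitin, A. (2022). Limit theorems for discounted convergent perpetuities II. arXiv:2208.01609.

Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 315--324.

Koenker, R. and Zhao, Q. (1996). Conditional quantile estimation and inference for ARCH models. \emph{Econometric Theory} 12, 793--813.

Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory Probab. Appl.} 21, 791--804.

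Li, D., Tj{\o}stheim, D. and Gao, J. (2016). Estimation in nonlinear regression with Harris recurrent Markov chains. \emph{Ann. Statist.} 44, 1957--1987.

Pan, J., Wang, H. and Tong, H. (2008). Estimation and tests for power-transformed and threshold GARCH models. \emph{J. Econometrics} 142, 352--378.

Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear regressions with integrated time series. \emph{Econometrica} 69, 117--161.

Tao, Y., Gong, H. and Li, D. (2024). Asymmetric GARCH modelling without moment conditions. arXiv:2410.00574.

Wang, G., Zhu, K., Li, G. and Li, W. K. (2019). Hybrid quantile estimation for asymmetric power GARCH models. arXiv:1911.09343.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2018). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. \emph{J. R. Stat. Soc. B} 80, 975--993.

\endgroup
\end{document}
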